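\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GI}{G_{\mathrm{I}}}
\newcommand{\GIII}{G_{\mathrm{III}}}
\newcommand{\GV}{G_{\mathrm{V}}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Taxonomy of Stochastic Optimal Control Losses,\\
and Global Convergence of Adjoint Matching}
\author{Claude}
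\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich (2024) sorted the loss functions for stochastic optimal control (SOC) into six
classes by their expected gradients. That theorem does not say whether the classes differ, or
whether training converges. We answer both questions for regular problems. Two of the six classes
coincide, one must lose a member because the Work-SOCM loss is biased, and one is a continuum of
classes. Four main classes remain, and they are distinct on every problem. Each loss in the
continuum, which contains Adjoint Matching, has the optimal control as its only critical point.
Descent in function space on these losses converges globally for every time horizon, at a
factorial rate that is attained exactly. For linear models, a time weighting makes stochastic
gradient descent converge globally. Without it Adjoint Matching can diverge, and for Gaussian
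targets the threshold is a variance ratio of $e^{\pi}$.
\end{abstract}

\section{Introduction}

Reward fine-tuning of diffusion models and sampling from unnormalized densities can be posed as
SOC problems. These are usually solved by simulating the current control, freezing the
trajectories, and taking a gradient step on a loss. Because the trajectories are frozen, the
algorithm is governed by the expected gradient of the loss, a vector field that need not be the
gradient of anything.

The main theorem of \cite{taxonomy} lists six classes of losses, numbered I to VI, and asserts
that expected gradients agree within each class. It proves no separation between classes and no
convergence result. The gap is most visible for Adjoint Matching \cite{am}. The recent analysis
\cite{smp} of this loss leaves open both convergence guarantees and guarantees for
finite-dimensional models. Our contributions are the following.
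\begin{itemize}
\item We give one pathwise formula for the regression residual of the adjoint, SOCM and
Unweighted SOCM losses (Proposition~\ref{prop:identity}). We also show that Work-SOCM does not
belong to the class of Adjoint Matching, contrary to \cite{taxonomy}
(Proposition~\ref{prop:work}).
\item We prove an exact taxonomy (Theorem~\ref{thm:main}). It separates the classes on every
regular problem, decides which of them are gradient fields, and shows that Unweighted SOCM has a
unique critical point.
\item We prove global convergence of Adjoint Matching and Unweighted SOCM with no convexity or
smallness assumption, in function space (Theorem~\ref{thm:conv}) and, after a time weighting, for
stochastic gradient descent (SGD) on linear models (Theorem~\ref{thm:sgd}). Solvable examples show
that the function-space rate and the thresholds for unweighted SGD are sharp
(Section~\ref{sec:examples}).
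\end{itemize}

\paragraph{Related work}
The equalities inside Classes I and III are due to \cite{taxonomy,socm,am}. N\"usken and Richter
\cite{nr} showed that the on-policy log-variance and moment losses have the gradient of the
control objective, so the merger of Class IV into Class I is their observation. We reprove these
facts for completeness. Uniqueness of the critical point is known for Classes I, II and III
\cite{am,smp,socm}. Howard, N\"usken and Pidstrigach \cite{hnp} relate Unweighted SOCM, with
matrices given by the Jacobian of an auxiliary flow, to self-consistency conditions, and prove
uniqueness for diffusion bridges under those conditions. Variance bounds for Adjoint Matching
appear in \cite{unified}.

The closest convergence result is that of Reisinger, Stockinger and Zhang \cite{rsz}. For
quadratic control costs, their policy gradient method is the damped Adjoint Matching iteration.
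They allow more general costs and degenerate noise. They prove linear convergence to a stationary
point under one of six conditions, such as a short horizon, weakly state-dependent costs or strong
dissipativity. Theorem~\ref{thm:conv} needs none of the six. Global rates are known for policy
iteration \cite{kss,mwz}, which evaluates the true cost-to-go and so corresponds to Class I, and
for Newton Matching \cite{newton}, which is a different iteration. Damped matching iterations are
used in \cite{bms}. With zero base drift, the undamped iteration is a classical scheme for the
viscous Burgers equation; see \cite{unterberger}. Our time weighting is Bielecki's exponential
norm \cite{bielecki}. The SGD argument follows the analysis of temporal difference learning
\cite{tvr,brs}, where divergence under function approximation is also known \cite{baird}.

\section{The stochastic optimal control problem}\label{sec:problem}

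The task is to minimize
\begin{equation}\label{eq:problem}
\cJ(u)=\E\Big[\int_0^T\big(\tfrac12|u_t|^2+f_t\big)\dd t+g(X_T)\Big],
\qquad \mathrm{d}X_t=(b_t+\sigma(t)u_t)\dd t+\sigma(t)\dd B_t,\quad X_0\sim p_0,
\end{equation}
over feedback controls $u:\R^d\times[0,T]\to\R^d$. A time subscript on a function of $(x,t)$ means
evaluation along the path, as in $u_t=u(X_t,t)$. For a vector field, $(\nabla v)_{ij}=\partial_iv_j$.
Matrix norms are operator norms. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{eq:hjb}
\partial_tV+\ip{b}{\nabla V}+\tfrac12\mathrm{tr}(\sigma\sigma^\top\nabla^2V)
-\tfrac12|\sigma^\top\nabla V|^2+f=0,\qquad V(\cdot,T)=g,
\end{equation}
and the optimal control is $u^*=-\sigma^\top\nabla V$. The following is assumed throughout.

\begin{assumption}[Regular problem]\label{ass:problem}
The matrix $\sigma(t)$ is invertible and continuous in $t$. The functions $b,f,g$ and their
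spatial gradients are continuous, $\nabla b$ is bounded, and $\nabla f,\nabla g$ grow at most
linearly. Equation \eqref{eq:hjb} has a solution such that $V$ and $\nabla V$ are $C^2$ in $x$ and
$C^1$ in $t$, and $\nabla^2V$ is bounded. Both $X_0$ and $e^{-V_0}=e^{-V(X_0,0)}$ have moments of
all orders.
\end{assumption}

This covers linear-quadratic problems with deterministic $X_0$ whose Riccati equation is solvable
on $[0,T]$. It also covers all smooth $b,f,g$ with bounded spatial derivatives of every positive
order, with Gaussian or deterministic $X_0$. In that case $e^{-V(x,t)}=\E e^{-W}$, where $W$ is the
cost along the uncontrolled path from $(x,t)$. The $x$-derivatives of $W$ are bounded by
Gr\"onwall's lemma, and differentiating gives $|\nabla V|\le\sup|\nabla W|$ and
$\|\nabla^2V\|\le\sup\|\nabla^2W\|+\sup|\nabla W|^2$.

Let $\cW$ be the space of bounded Borel maps $\R^d\times[0,T]\to\R^d$. Let $\cW^1\subset\cW$ consist
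of the maps that are $C^1$ in $x$ with bounded gradient. Our controls are $\cU=u^*+\cW$ and
$\cU^1=u^*+\cW^1$. In the second example above, $\cU$ is the set of all bounded Borel controls. We
always write
\[
\delta=u-u^*.
\]
Let $\PP^u$ be the law of $X$, with expectation $\E^u$, and let $\PP^*=\PP^{u^*}$. These laws are
mutually equivalent, and by Lemma~\ref{lem:cost} below,
\begin{equation}\label{eq:gap}
\cJ(u)-\cJ(u^*)=\tfrac12\,\E^u\int_0^T|\delta_t|^2\dd t .
\end{equation}

A loss $\mathcal L(u;\bar u)$ is evaluated on paths sampled with a frozen control $\bar u$. Its
\emph{expected gradient} is
\[
G(u)[w]=\E^u\big[\partial_\epsilon\mathcal L(u+\epsilon w;u)\big|_{\epsilon=0}\big].
\]
For a model $u_\theta$, the mean gradient in $\theta_i$ is $G(u_\theta)[\partial_{\theta_i}u_\theta]$.
On a given problem we use the following terms, where $u$ ranges over $\cU^1$ and $w$ over $\cW^1$.
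\begin{itemize}
\item Two losses are \emph{equivalent} if their expected gradients agree up to a positive factor
that does not depend on $u$ or $w$.
\item A control $u$ is a \emph{critical point} if $G(u)[w]=0$ for all $w$.
\item $G$ is a \emph{gradient field} if there is $F:\cU^1\to\R$ whose directional derivatives
satisfy $F'(u)[w]=G(u)[w]$ for all $u,w$.
\end{itemize}
We identify controls that agree along the path $\PP^*\otimes\mathrm{d}t$-almost everywhere, and
$\|\cdot\|_\infty$ is the corresponding essential supremum. All statements are in continuous time.

\section{Loss functions for stochastic optimal control}

\subsection{Existing loss functions}

We recall the losses of \cite{taxonomy}, up to constant factors and without the optional Sticking
the Landing (STL) terms. Several of them involve reparameterization matrices.

\begin{assumption}\label{ass:M}
The matrices $M_t(s)\in\R^{d\times d}$, $0\le t\le s\le T$, are jointly measurable, depend on the
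path only up to time $s$, are absolutely continuous in $s$, and satisfy $M_t(t)=I$. Both $M$ and
$\partial_sM$ are bounded by a constant. If $M$ depends on $\bar u$, this constant may depend on
bounds for $\bar u-u^*$ and its gradient.
\end{assumption}

We call $M$ \emph{control-free} if it does not depend on $\bar u$, and \emph{deterministic} if it
depends only on $(t,s)$. For $v\in\cU^1\cup\{0\}$ put
\[
b^v=b+\sigma v,\qquad f^v=f+\tfrac12|v|^2,\qquad D^v_t(s)=M_t(s)\nabla b^v_s-\partial_sM_t(s).
\]
Let $M^v$ be the matrices that solve $D^v=0$. They satisfy Assumption~\ref{ass:M}, and $M^0$ is
control-free. Define also
\[
C^v_t=\int_t^Tf^v_s\dd s+g(X_T),\qquad
P^v_t=\int_t^TM_t(s)\nabla f^v_s\dd s+M_t(T)\nabla g(X_T).
\]
The \emph{matching loss} with frozen target $z$ is
$\frac12\int_0^T|u_t+\sigma(t)^\top z_t|^2\dd t$.

\paragraph{Adjoint losses}
The Discrete Adjoint loss is $C_0^u$, differentiated through the trajectory. Let $a^v$ solve
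$\dot a^v_t=-\nabla b^v_t\,a^v_t-\nabla f^v_t$ with $a^v_T=\nabla g(X_T)$. Equivalently, $a^v$ is
$P^v$ for $M=M^v$. The Continuous Adjoint loss and Adjoint Matching are the matching losses with
targets $a^{\bar u}$ and $a^0$, respectively.

\paragraph{REINFORCE losses}
The REINFORCE loss is $\frac12\int_0^T|u_t|^2\dd t+C_0^{\bar u}\int_0^T\ip{u_t}{\mathrm{d}B_t}$. The
future-rewards version subtracts $\int_0^T(C_0^{\bar u}-C_t^{\bar u})\ip{u_t}{\mathrm{d}B_t}$.

\paragraph{Unweighted SOCM, Cost-SOCM and Work-SOCM}
These are the matching losses with the respective targets\footnote{The sign in $\xi$ is the one
derived in the appendix of \cite{taxonomy}.}
\begin{align*}
\omega_t&=P^0_t-\int_t^TD^0_t(s)\sigma(s)^{-\top}(\bar u_s\dd s+\mathrm{d}B_s),\\
\xi_t&=P^{\bar u}_t+C^{\bar u}_t\int_t^TD^{\bar u}_t(s)\sigma(s)^{-\top}\dd B_s,\qquad
\tilde\xi_t=P^0_t+C^0_t\int_t^TD^0_t(s)\sigma(s)^{-\top}\dd B_s .
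\end{align*}

\paragraph{Variance, log-variance and moment losses}
Let
\[
Y=\int_0^T\big(\tfrac12|u_t|^2-\ip{u_t}{\bar u_t}\big)\dd t-\int_0^T\ip{u_t}{\mathrm{d}B_t}-C_0^0 .
\]
The variance and log-variance losses are the empirical variances of $e^Y$ and $Y$ over $m\ge2$
independent paths. The moment loss is $(Y+y_0)^2$ with $y_0\in\R$.

\paragraph{Importance-weighted losses}
Let $\alpha=\exp(-C_0^{\bar u}-\int_0^T\ip{\bar u_t}{\mathrm{d}B_t})$. The cross-entropy loss is
$\alpha\,(Y+C_0^0)$. SOCM is $\alpha$ times Unweighted SOCM, and SOCM-Adjoint is $\alpha$ times
Adjoint Matching.

\subsection{New properties of the matching losses}

Unweighted SOCM contains both adjoint targets. For $M=M^0$ we have $D^0=0$, and for $M=M^{\bar u}$
we have $D^0=-M\nabla\bar u\,\sigma^\top$. Hence
\begin{equation}\label{eq:special}
\omega_t=a^0_t\quad\text{if }M=M^0,\qquad
\omega_t=a^{\bar u}_t+\int_t^TM_t(s)\nabla\bar u_s\dd B_s\quad\text{if }M=M^{\bar u}.
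\end{equation}
To each $M$ we attach the kernel
\begin{equation}\label{eq:K}
K_t(s)=\sigma(t)^\top D^{u^*}_t(s)\,\sigma(s)^{-\top},\qquad \kappa(M)=\sup\|K_t(s)\|<\infty .
\end{equation}
The supremum is over times and paths. For $M=M^v$ the kernel is
\begin{equation}\label{eq:Kv}
K_t(s)=\sigma(t)^\top M^v_t(s)\,\nabla(u^*-v)_s .
\end{equation}
So Adjoint Matching has
$\kappa\le\|\sigma\|_\infty^2e^{T\|\nabla b\|_\infty}\|\nabla^2V\|_\infty$, with no explicit
dependence on the dimension.

\begin{proposition}[Residual identity]\label{prop:identity}
Let $\bar u=u\in\cU$. For each $t$, almost surely,
\begin{equation}\label{eq:identity}
u_t+\sigma(t)^\top\omega_t=\delta_t-\int_t^TK_t(s)\,(\delta_s\dd s+\mathrm{d}B_s).
\end{equation}
Consequently the expected gradient of Unweighted SOCM is
\begin{equation}\label{eq:GM}
G_M(u)[w]=\E^u\int_0^T\ip{w_t}{\delta_t-(\cK\delta)_t}\dd t,\qquad
(\cK\delta)_t:=\int_t^TK_t(s)\delta_s\dd s .
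\end{equation}
\end{proposition}

The identity is exact at any distance from $u^*$. The bias of the target at time $t$ is an integral
of the control error at later times, and this triangular structure drives the results below.

\begin{proposition}[Work-SOCM is biased]\label{prop:work}
Let $d=1$, $b=0$, $\sigma=1$, $f=g=x^2/2$, $X_0=0$ and $M_t(s)=1-(s-t)$. For $\bar u=u^*$,
\[
u^*(x,t)+\E^*[\tilde\xi_t\mid X_t=x]=-\tfrac x2\big(1-e^{-(T-t)}\big)^2 .
\]
Hence $u^*$ is not a critical point of Work-SOCM.
\end{proposition}

This contradicts Proposition~1 and the Class II statement of \cite{taxonomy}. The proof there
applies the path-wise reparameterization trick to a functional containing a frozen Girsanov
density, whereas the trick requires differentiating every dependence on the path.

\section{An exact taxonomy of loss functions}

We keep the class numbers of \cite{taxonomy}. Put $Z=\E e^{-V_0}$ and
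$S_w=\int_0^T\ip{w_t}{\mathrm{d}B_t}$.

\begin{theorem}[Exact taxonomy]\label{thm:main}
The following holds on every regular problem, for all $M$ satisfying Assumption~\ref{ass:M}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Classes.} The losses within each class are equivalent, with the stated expected
gradient.
\begin{itemize}[leftmargin=*]
\item Class I, which absorbs Class IV: Discrete and Continuous Adjoint, both REINFORCE losses,
Cost-SOCM, log-variance (any $m\ge2$) and moment (any $y_0$). Here $\GI=\cJ'=G_{M^{\bar u}}$.
\item Class II: Adjoint Matching, with expected gradient $G_{M^0}$.
\item Class III: SOCM, SOCM-Adjoint and cross-entropy. Here
$\GIII(u)[w]=\E^*[e^{-V_0}\int_0^T\ip{w_t}{\delta_t}\dd t]$.
\item Class V: variance. Here $\GV(u)[w]=\E^u[\alpha(Z-\alpha)S_w]$.
\item Class VI$_M$: Unweighted SOCM with matrices $M$, with expected gradient $G_M$.
\end{itemize}
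\item \emph{Separation.} Classes I, II, III and V are pairwise inequivalent. Class VI$_M$ is never
equivalent to III or V. If $M$ is control-free, it is not equivalent to I. For deterministic $M$
and $M'$, Classes VI$_M$ and VI$_{M'}$ are equivalent if and only if $M_t=M'_t$ for almost every
$t$.
\item \emph{Gradient fields.} Classes I, III and V are gradient fields. Class VI$_M$ is a gradient
field if and only if $G_M=\GI$. In particular, on no regular problem is Adjoint Matching the
gradient of a functional.
\item \emph{Critical points.} The optimal control is the only critical point of Classes I, II, III
and of every Class VI$_M$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:taxonomy}, and Table~\ref{tab} gives a summary. The control $u^*$
is critical in every class, so on the problem of Proposition~\ref{prop:work} Work-SOCM belongs to
none of them. The last sentence of (c) proves an informal remark of \cite{taxonomy}.

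For Class VI, \cite{taxonomy} showed that $u^*$ is critical, and noted that the choice $M_t(T)=0$
creates other critical points. That choice forces $\partial_sM$ to be unbounded as $t\to T$. So the
boundedness in Assumption~\ref{ass:M} cannot be dropped from (d).

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Class & Gradient field & Critical points & Linear models containing $u^*$\\
\midrule
I (with IV) & yes & only $u^*$ & may have spurious local minima\\
II; VI$_M$, control-free $M$ & never & only $u^*$ & may diverge; converges if time-weighted\\
III & yes & only $u^*$ & convex quadratic objective\\
V & yes & include $u^*$ & not studied here\\
\bottomrule
\end{tabular}
\caption{The classes. For the last column see Theorem~\ref{thm:sgd} and
Section~\ref{sec:examples}.}\label{tab}
\end{table}

\paragraph{Convergence in function space}
By part (c), convergence of Class II cannot be deduced from the theory of gradient descent. Let
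$\Phi_M(u)(x,t)=-\sigma(t)^\top\E^u[\omega_t\mid X_t=x]$ be the minimizer of the expected loss with
$\bar u=u$ frozen. Then $u-\Phi_M(u)$ represents $G_M(u)$ in the inner product
$\E^u\int_0^T\ip{\cdot}{\cdot}\dd t$. Descent in this inner product, with steps $\eta_n\in(0,1]$ and
regression errors $r_n\in\cW$, reads
\begin{equation}\label{eq:iteration}
u^{(n+1)}=(1-\eta_n)u^{(n)}+\eta_n\big(\Phi_{M^{(n)}}(u^{(n)})+r_n\big).
\end{equation}
The matrices may change at each step, as they do when they are learned. Let $\nu_n$ be a sum of
independent Bernoulli variables with means $\eta_0,\dots,\eta_{n-1}$, and set
\[
\Gamma_n(\Lambda)=\E\big[\Lambda^{\nu_n}/\nu_n!\big],\qquad \tau_n=\eta_0+\dots+\eta_{n-1}.
\]

\begin{theorem}[Global convergence]\label{thm:conv}
Let $u^{(0)}\in\cU$. If $\kappa(M^{(n)})\le\kappa$ and $\|r_n\|_\infty\le\varepsilon$ for all $n$,
then
\begin{equation}\label{eq:rate}
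\|u^{(n)}-u^*\|_\infty\le\Gamma_n(\kappa T)\,\|u^{(0)}-u^*\|_\infty+\varepsilon e^{\kappa T}.
\end{equation}
For Adjoint Matching with $\varepsilon=0$, if $|\sigma(t)^\top a^0_t|\le\ell(t)$ for a deterministic
$\ell\in L^2[0,T]$, then also
\begin{equation}\label{eq:klrate}
\KL(\PP^*\|\PP^{u^{(n)}})\le\Gamma_n\big(\|\ell\|_{L^2}^2\big)\,\KL(\PP^*\|\PP^{u^{(0)}}).
\end{equation}
For full steps $\Gamma_n(\Lambda)=\Lambda^n/n!$. For arbitrary steps
$\Gamma_n(\Lambda)\le\exp(-\tau_n+2\sqrt{\Lambda\tau_n})$.
\end{theorem}

The exact iteration therefore converges whenever $\sum_n\eta_n=\infty$, however large the horizon
and the costs. For Lipschitz costs one may take
$\ell=\|\sigma\|_\infty e^{T\|\nabla b\|_\infty}(\|\nabla g\|_\infty+T\|\nabla f\|_\infty)$, so the
rate \eqref{eq:klrate} involves only first derivatives of the data.

\paragraph{Convergence of stochastic gradient descent}
Fix a control-free $M$, let $\kappa=\kappa(M)$, and consider the time-weighted loss
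$\frac12\int_0^T\lambda(t)|u_t+\sigma(t)^\top\omega_t|^2\dd t$. A \emph{linear model} is
$u_\theta=u^{(0)}+\Psi\theta$, where $u^{(0)}\in\cU$ and $\Psi:\R^d\times[0,T]\to\R^{d\times p}$ is
Borel with $\|\Psi\|\le1$. At each step SGD draws one fresh path from $\PP^{u_{\theta_n}}$ and sets
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\eta\int_0^T\lambda(t)\Psi_t^\top
\big(u_{\theta_n}(X_t,t)+\sigma(t)^\top\omega_t\big)\dd t .
\end{equation}

\begin{theorem}[SGD on linear models]\label{thm:sgd}
Consider either of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\lambda(t)=e^{-4\kappa(T-t)}$ and $c=1/2$, with no restriction on $\kappa T$.
\item $\lambda\equiv1$, $\kappa T<2$ and $c=1-\kappa T/2$.
\end{enumerate}
Let $A=1+\kappa T$ and $0<\eta\le c/(4TA^2)$. Suppose that
$\|u_{\theta^*}-u^*\|_\infty\le\varepsilon$ for some $\theta^*$. Then for all $\theta_0$ and $N$,
\begin{equation}\label{eq:sgdbound}
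\frac1N\sum_{n=0}^{N-1}\E\big[\cJ(u_{\theta_n})-\cJ(u^*)\big]\le\frac{1}{2c\lambda(0)}
\Big(\frac{|\theta_0-\theta^*|^2}{\eta N}+\eta\,d\kappa^2T^3+\frac{2A^2T\varepsilon^2}{c}\Big).
\end{equation}
\end{theorem}

With $\eta$ of order $N^{-1/2}$, the average optimality gap is $O(N^{-1/2}+\varepsilon^2)$. This
holds although $\theta\mapsto\cJ(u_\theta)$ need not be convex, and no importance weights are used.
Both convergence theorems are proved in Appendix~\ref{app:conv}.

\section{Simple stochastic optimal control examples}\label{sec:examples}

Three solvable problems mark the limits of these results; the proofs are in
Appendix~\ref{app:examples}. We say that Adjoint Matching \emph{can diverge} on a problem if there
is a one-parameter linear model containing $u^*$ on which \eqref{eq:sgd}, with $M=M^0$ and
$\lambda\equiv1$, gives $\cJ(u_{\theta_n})\to\infty$ almost surely, for every $\theta_0$ and every
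$\eta>0$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=1$, $b=0$, $\sigma=1$, $X_0=0$, $f=k^2x^2/2$ and $g=-kx^2/2$ with $k>0$. Then Adjoint
Matching has $\kappa=k$. For $u^{(0)}=u^*+1$ and $\varepsilon=0$, \eqref{eq:rate} is an equality for
all $n$ and all step sizes. If $\kappa T>2$, Adjoint Matching can diverge.
\end{proposition}

Next consider sampling from a Gaussian. Let $b(x,t)=\beta(t)x$ and $\sigma(t)=\varsigma(t)I$, with
continuous scalars $\beta$ and $\varsigma>0$. Let $X_0$ be deterministic, so that the uncontrolled
$X_T$ has covariance $v_0I$ for some $v_0>0$. Let $f=0$, and let $g$ be quadratic with Hessian $Q$,
where $I+v_0Q\succ0$. The optimally controlled $X_T$ has covariance $v_0(I+v_0Q)^{-1}$. Thus
\[
L=\|\log(I+v_0Q)\|
\]
is the logarithm of the largest ratio, in either direction, between base and target variances.

\begin{proposition}[The threshold $e^\pi$]\label{prop:gauss}
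If $L<\pi$, then Theorem~\ref{thm:sgd} holds for Adjoint Matching with $\lambda\equiv1$ and
$c=(\pi-L)/(\pi+L)$, for every linear model. If $L>\pi$, Adjoint Matching can diverge.
\end{proposition}

The critical ratio $e^\pi\approx23.1$ does not depend on the dimension, the horizon or the noise
schedule. In both divergent examples $\cJ(u_\theta)$ is a convex quadratic, so Class I has no
difficulty there. The opposite situation also occurs.

\begin{proposition}\label{prop:spurious}
There are a regular problem and a one-parameter linear model containing $u^*$ such that
$\theta\mapsto\cJ(u_\theta)$ has infinitely many non-optimal local minima, while Adjoint Matching
with $\lambda\equiv1$ satisfies \eqref{eq:sgdbound} with $\kappa=\varepsilon=0$.
\end{proposition}

\section{Conclusion}

The adjoint and Unweighted SOCM losses form one family, indexed by the kernel $K$. Its triangular
structure gives uniqueness of the critical point and global convergence in function space. The same
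structure prevents every member outside Class I from being a gradient field, and this leaves room
for divergence once the control is parameterized. A time weighting removes the divergence for
linear models.

Our results do not cover nonlinear networks, time discretization, drifts with unbounded Jacobian
such as the double wells of \cite{taxonomy}, or noise schedules that are singular at an endpoint.
The constant in case (i) of Theorem~\ref{thm:sgd} is exponential in $\kappa T$. We have not
determined whether Class V has critical points other than $u^*$.

\appendix

\section{Preliminaries}

We use four standard results.

\paragraph{Girsanov's theorem}
The drift $b^{u^*}$ is Lipschitz in $x$, so $\PP^*$ is the law of a Markov process with all moments
finite. Let $B^*$ be its driving Brownian motion. For $u\in\cU$, the SDE in \eqref{eq:problem} has a
unique weak solution, and
\begin{equation}\label{eq:girsanov}
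\frac{\mathrm{d}\PP^u}{\mathrm{d}\PP^*}
=\exp\Big(\int_0^T\ip{\delta_t}{\mathrm{d}B^*_t}-\frac12\int_0^T|\delta_t|^2\dd t\Big),
\qquad \mathrm{d}B^*_t=\delta_t\dd t+\mathrm{d}B_t ,
\end{equation}
where $B$ is a $\PP^u$-Brownian motion independent of $X_0$. The density and its inverse have all
moments, uniformly for $\|\delta\|_\infty$ bounded. With Assumption~\ref{ass:problem}, this
justifies differentiating in the control under the expectations below. For $u\in\cU^1$ the solution
is strong.

\paragraph{Malliavin duality}
If $F\in\mathbb D^{1,2}$ and $h$ is bounded and adapted, then
$\E[F\int_0^T\ip{h_s}{\mathrm{d}B_s}]=\E\int_0^T\ip{\mathsf D_sF}{h_s}\dd s$. For $u\in\cU^1$,
conditionally on $X_0$, the state $X_r$ lies in $\mathbb D^{1,q}$ for all $q$, and
$\mathsf D_s\phi(X_r)=\sigma(s)^\top M^u_s(r)\nabla\phi(X_r)$ for $s\le r$ and any $C^1$ function
$\phi$ with polynomially growing gradient \cite[Sections 1.3 and 2.2]{nualart}.

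\paragraph{Pinsker's inequality}
If a random vector satisfies $|U|\le\ell$, then $|\E_PU-\E_{P'}U|^2\le2\ell^2\,\KL(P\|P')$.

\paragraph{Wirtinger's inequality}
If $y\in H^1[0,L]$ and $y(0)=0$, then $\|y\|_{L^2}\le(2L/\pi)\|y'\|_{L^2}$, with equality for
$y(z)=\sin(\pi z/2L)$.

\begin{lemma}\label{lem:cost}
For $\bar u=u\in\cU$,
\[
C^u_t+\int_t^T\ip{u_s}{\mathrm{d}B_s}
=V_t+\frac12\int_t^T|\delta_s|^2\dd s+\int_t^T\ip{\delta_s}{\mathrm{d}B_s}.
\]
In particular \eqref{eq:gap} holds, and $\alpha=e^{-V_0}\,\mathrm{d}\PP^*/\mathrm{d}\PP^u$.
\end{lemma}

\begin{proof}
This is the usual verification argument. It\^o's formula and \eqref{eq:hjb} give
\[
\mathrm{d}V_s=\big(\tfrac12|u^*_s|^2-\ip{u_s}{u^*_s}-f_s\big)\dd s-\ip{u^*_s}{\mathrm{d}B_s}.
\]
Integrate over $[t,T]$ and complete the square. For the last two claims take $t=0$ and use
\eqref{eq:girsanov}.
\end{proof}

\section{Proofs of the properties of the matching losses}

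\subsection{Proof of Proposition~\ref{prop:identity}: the residual identity}

Let $p_s=\nabla V(X_s,s)$ and $H_s=\nabla^2V(X_s,s)$. Differentiating \eqref{eq:hjb} in $x$ and
applying It\^o's formula under $\PP^*$ gives
\[
\mathrm{d}p_s=-(\nabla b_s\,p_s+\nabla f_s)\dd s+H_s\sigma(s)\dd B^*_s .
\]
Fix $t$ and suppress the arguments of $M_t(s)$ and $D^0_t(s)$. By the product rule,
\[
\mathrm{d}(Mp_s)=-(D^0p_s+M\nabla f_s)\dd s+MH_s\sigma\dd B^*_s .
\]
Since $M_t(t)=I$ and $p_T=\nabla g(X_T)$, integration over $[t,T]$ yields
\[
P^0_t+\int_t^TD^0p_s\dd s=p_t+\int_t^TMH_s\sigma\dd B^*_s .
\]
In the definition of $\omega_t$, substitute $u_s\dd s+\mathrm{d}B_s=u^*_s\dd s+\mathrm{d}B^*_s$ and
$\sigma^{-\top}u^*_s=-p_s$. This gives
\[
\omega_t=P^0_t+\int_t^TD^0p_s\dd s-\int_t^TD^0\sigma^{-\top}\dd B^*_s
=p_t-\int_t^T\big(D^0-MH_s\sigma\sigma^\top\big)\sigma^{-\top}\dd B^*_s .
\]
The bracket equals $D^{u^*}$, because $\nabla b^{u^*}=\nabla b-H\sigma\sigma^\top$. Multiply by
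$\sigma(t)^\top$ and add $u_t$ to obtain
\begin{equation}\label{eq:identitystar}
u_t+\sigma(t)^\top\omega_t=\delta_t-\int_t^TK_t(s)\dd B^*_s ,
\end{equation}
which is \eqref{eq:identity}. The kernel is bounded and adapted in $s$. So under $\PP^u$ the
integral $\int_t^TK_t(s)\dd B_s$ has mean zero given the path up to time $t$, and \eqref{eq:GM}
follows.\qed

\medskip
We record a consequence. Conditioning \eqref{eq:identity} on $X_t$ gives
\begin{equation}\label{eq:Phi}
(\Phi_M(u)-u^*)(X_t,t)=\E^u[(\cK\delta)_t\mid X_t].
\end{equation}
Let $e_u(t)$ be the $L^\infty(\PP^*)$ norm of $\delta(X_t,t)$. Since $\PP^u$ and $\PP^*$ have the same
null sets, $\Phi_M(u)\in\cU$ and
\begin{equation}\label{eq:volterra}
e_{\Phi_M(u)}(t)\le\kappa(M)\int_t^Te_u(s)\dd s\qquad\text{for almost every }t.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:work}: the bias of Work-SOCM}

Here $V=x^2/2+(T-t)/2$, $u^*=-x$ and $D^0=1$. Condition on $X_t=x$, and put $l=T-t$, $y=e^{-l}$ and
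$\Delta=B_T-B_t$. The process is Ornstein--Uhlenbeck, with $\E X_{t+r}=xe^{-r}$ and
$\mathrm{Cov}(X_{t+r},\Delta)=1-e^{-r}$. By joint Gaussianity,
$\E[\frac12X_{t+r}^2\Delta]=xe^{-r}(1-e^{-r})$. Therefore
\begin{align*}
\E P^0_t&=x\int_0^l(1-r)e^{-r}\dd r+x(1-l)y=xy,\\
\E[C^0_t\Delta]&=x\int_0^le^{-r}(1-e^{-r})\dd r+xy(1-y)=\tfrac x2(1-y^2).
\end{align*}
Adding these to $u^*=-x$ gives $-\frac x2(1-y)^2$. The expected gradient at $u^*$ in the direction
$w=\tanh x$ is thus strictly negative.\qed

\medskip
The same problem shows why we omit the STL variant of Cost-SOCM, which \cite{taxonomy} places in
Class I. That variant adds a centered stochastic integral to $\xi_t$ and replaces $C^{\bar u}_t$ by
$C^{\bar u}_t+\int_t^T\ip{\bar u_s}{\mathrm{d}B_s}$. At $u^*$ the latter equals $V_t$, by
Lemma~\ref{lem:cost}. For $M\equiv1$ the target then has conditional mean $\E P^{u^*}_t=x(2-y)$
instead of $x$.

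\section{Proof of the exact taxonomy}\label{app:taxonomy}

\subsection{Part (a): the classes}

Classes II and VI$_M$ follow from \eqref{eq:special} and \eqref{eq:GM}. Below $\bar u=u$.

\paragraph{Discrete Adjoint $\iff$ Continuous Adjoint}
Keep $B$ and $X_0$ fixed, and let $\chi$ be the derivative of $X$ in the direction $w$. It solves
$\dot\chi_t=(\nabla b^u_t)^\top\chi_t+\sigma w_t$ with $\chi_0=0$, so it is bounded. Integrating
$\frac{\mathrm{d}}{\mathrm{d}t}\ip{a^u_t}{\chi_t}=\ip{a^u_t}{\sigma w_t}-\ip{\nabla f^u_t}{\chi_t}$
shows that the derivative of $C^u_0$ is $\int_0^T\ip{w_t}{u_t+\sigma^\top a^u_t}\dd t$. Both losses
therefore have expected gradient $\cJ'$. By \eqref{eq:special}, $\cJ'=G_{M^{\bar u}}$.

\paragraph{Cost-SOCM $\iff$ Continuous Adjoint}
Integrating $\partial_s(M_t(s)a^u_s)=-D^u_t(s)a^u_s-M_t(s)\nabla f^u_s$ gives
$a^u_t=P^u_t+\int_t^TD^u_t(s)a^u_s\dd s$. For $s\ge t$ we have
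$\mathsf D_sC^u_t=\sigma(s)^\top a^u_s$. Malliavin duality with $F=C^u_t$ and
$h_s=1_{s\ge t}\,\sigma(s)^{-1}D^u_t(s)^\top w_t$ now gives
$\E^u\ip{w_t}{\xi_t}=\E^u\ip{w_t}{a^u_t}$.

\paragraph{REINFORCE $\iff$ Discrete Adjoint}
Differentiate the density $\mathrm{d}\PP^{u+\epsilon w}/\mathrm{d}\PP^u$ at $\epsilon=0$, and then use
the It\^o isometry:
\begin{equation}\label{eq:score}
\cJ'(u)[w]=\E^u\Big[\int_0^T\ip{u_t}{w_t}\dd t+C^u_0S_w\Big]=-\E^u[S_w\log\alpha].
\end{equation}
The middle expression is the expected gradient of REINFORCE. The future-rewards version differs by
an It\^o integral of a square-integrable adapted process, which has mean zero.

\paragraph{Log-variance, moment and variance}
At $u=\bar u$ we have $Y=\log\alpha$, and the derivative of $Y$ in the direction $w$ is $-S_w$. The
derivative of an empirical variance is twice an empirical covariance, whose mean is $(m-1)/m$ times
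the true covariance. Since $\E^uS_w=0$, \eqref{eq:score} shows that the log-variance and moment
losses have expected gradients $\frac{2(m-1)}m\cJ'$ and $2\cJ'$. Since $\E^u\alpha=Z$, the variance
loss has expected gradient
$\frac{2(m-1)}m\mathrm{Cov}(\alpha,-\alpha S_w)=\frac{2(m-1)}m\GV(u)[w]$.

\paragraph{SOCM $\iff$ SOCM-Adjoint $\iff$ cross-entropy}
By Lemma~\ref{lem:cost}, $\E^u[\alpha\,\cdot\,]=\E^*[e^{-V_0}\,\cdot\,]$. Under $\PP^*$ the integral in
\eqref{eq:identitystar} is centered given the past. So SOCM has expected gradient $\GIII$ for every
$M$, and SOCM-Adjoint is the case $M=M^0$. The cross-entropy loss has expected gradient
$-\E^*[e^{-V_0}S_w]$. This is $\GIII$ too, because
$S_w=\int_0^T\ip{w_t}{\mathrm{d}B^*_t}-\int_0^T\ip{w_t}{\delta_t}\dd t$.

\subsection{Part (b): separation}

Classes I and II have the form $G_M$, and $M^0$ is control-free. So it suffices to prove the claims
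about $G_M$ and to separate III from V. Let $\ev_1$ be the first unit vector. For
$\phi\in C_b^1(\R^d;\R^d)$ we use the test direction $w^h(x,t)=h^{-1}\phi(x)1_{[T-h,T]}(t)$. If
$\delta=\theta\ev_1$ for all $t$ near $T$, then as $h\to0$,
\begin{equation}\label{eq:terminal}
G_M(u)[w^h]\to\theta\,\E^u\phi_1(X_T),\qquad
\GIII(u)[w^h]\to\theta\,\E^*[e^{-V_0}\phi_1(X_T)].
\end{equation}

\paragraph{Class V differs from all the others}
Take $\delta\equiv\theta\ev_1$ and $\phi\equiv\ev_1$. Then
$\alpha=e^{-V_0}\exp(-\theta B^1_T-\theta^2T/2)$ and $S_{w^h}=(B^1_T-B^1_{T-h})/h$. Gaussian
integration gives $\E^u[\alpha S_{w^h}]=-\theta Z$ and
$\E^u[\alpha^2S_{w^h}]=-2\theta e^{\theta^2T}\E e^{-2V_0}$. Hence
\[
\GV(u)[w^h]=\theta\big(2e^{\theta^2T}\E e^{-2V_0}-Z^2\big).
\]
This is not linear in $\theta$, whereas the limits in \eqref{eq:terminal} are $\theta$ and
$\theta Z$. The first limit does not depend on $M$, which also shows that \emph{two equivalent
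fields of the form $G_M$ are equal}.

\paragraph{Class III differs from every $G_M$}
Suppose they were equivalent. By \eqref{eq:terminal}, $X_T$ would have the same law under all
controls in $\cU^1$ with $\delta=\ev_1$ near $T$. Using the same $B$ and $X_0$, let $X$ and $X^n$ be
the solutions for
\[
\delta\equiv\ev_1\qquad\text{and}\qquad
\delta=\ev_1+n\,\sigma(t)^{-1}\ev_1\,1_{[T-2/n,\,T-1/n]}(t).
\]
They agree until time $T-2/n$, and the extra drift integrates to $\ev_1$. Since $b^{u^*}$ is
Lipschitz, Gr\"onwall's lemma gives $X^n_T=X_T+\ev_1+O(1/n)$. The law of $X_T$ would then be
invariant under translation by $\ev_1$, which is impossible for a probability measure.

\paragraph{Class I differs from $G_M$ for control-free $M$}
Let $\psi(x)=(2+\tanh x_1)\ev_1$, $\phi\equiv\sigma(T)^{-1}\ev_1$ and
$\delta=\theta\psi(x)1_{[T-h,T]}(t)$. By \eqref{eq:Kv}, the kernel of Class I is
$-\sigma(t)^\top M^u_t(s)\nabla\delta_s$. With $K$ the kernel of $M$, \eqref{eq:GM} gives
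\begin{multline*}
\frac2{\theta h}(\GI-G_M)(u)[w^h]\\
=\frac2{h^2}\,\E^u\iint_{T-h<t<s<T}
\big\langle\phi,\;K_t(s)\psi(X_s)+\theta\sigma(t)^\top M^u_t(s)(\nabla\psi\,\psi)(X_s)\big\rangle
\dd s\dd t .
\end{multline*}
The integrand is bounded. As $h\to0$, $\PP^u\to\PP^*$ in total variation, and $M^u_t(s)\to I$
uniformly on the domain of integration. So the right side equals
\[
R_h+\theta\,\E^*\big[(2+\tanh X^1_T)\cosh^{-2}X^1_T\big]+o(1),
\]
where $R_h$ is the contribution of $K$ computed under $\PP^*$. It does not depend on $\theta$,
because $M$ is control-free. The expectation is positive, so the expression cannot vanish for both
$\theta=1$ and $\theta=2$ when $h$ is small.

\paragraph{Deterministic matrices}
Suppose $G_M=G_{M'}$, and let $K,K'$ be the two kernels. Take $\delta=\theta\psi(t)$ and $w=w(t)$
independent of $x$, divide by $\theta$, and let $\theta\to0$. We obtain
\[
\iint_{t<s}\big\langle w(t),\,\E^*[K_t(s)-K'_t(s)]\,\psi(s)\big\rangle\dd s\dd t=0
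\]
for all bounded Borel $w$ and $\psi$. Hence $\E^*[K-K']=0$ almost everywhere. For almost every $t$,
the difference $\Delta(s)=M_t(s)-M'_t(s)$ therefore solves the linear equation
$\dot\Delta(s)=\Delta(s)\,\E^*[\nabla b^{u^*}_s]$ with $\Delta(t)=0$. So $\Delta=0$. The converse is
immediate.

\subsection{Part (c): gradient fields}

Class I has the potential $\cJ$, and Class III has the potential
$\frac12\E^*[e^{-V_0}\int_0^T|\delta_t|^2\dd t]$. For Class V, view
\[
\log\alpha=-V_0-\int_0^T\ip{\delta_t}{\mathrm{d}B^*_t}+\frac12\int_0^T|\delta_t|^2\dd t
\]
as a function of $u$ on the fixed space $\PP^*$. Its derivative in the direction $w$ is $-S_w$. So
$\E^*[e^{-V_0}(\alpha-Z\log\alpha)]$ has derivative $\E^*[e^{-V_0}(Z-\alpha)S_w]=\GV(u)[w]$.

Now suppose that $G_M=F'$, and let $F_0=F-\cJ$. We show that $F_0$ is constant by switching a
control on over short time intervals, from left to right. Fix $u=u^*+\delta\in\cU^1$. Split $[0,T]$
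into consecutive intervals $I_1,\dots,I_n$ of length $T/n$. Put $w^j=\delta1_{I_j}$ and
$u^j=u^*+w^1+\dots+w^j$, with $u^0=u^*$.

Let $v$ lie on the segment from $u^{j-1}$ to $u^j$. Then $v-u^*$ vanishes after $I_j$. Moreover
$v-u^*$ and its gradient are bounded by those of $\delta$. So the kernels $K$ of $M$ and
$K^{\mathrm I}$ of Class I, evaluated at $v$, are bounded by some $\bar\kappa$ independent of $n$,
$j$ and $v$. By \eqref{eq:GM},
\[
|F_0'(v)[w^j]|
=\Big|\E^v\iint_{t<s,\ t,s\in I_j}
\big\langle\delta_t,(K-K^{\mathrm I})_t(s)(v-u^*)_s\big\rangle\dd s\dd t\Big|
\le\bar\kappa\|\delta\|_\infty^2\frac{T^2}{n^2}.
\]
Apply the mean value theorem on each segment and sum over $j$. This gives
$|F_0(u)-F_0(u^*)|\le\bar\kappa\|\delta\|_\infty^2T^2/n$ for every $n$. So $F_0$ is constant and
$G_M=\cJ'=\GI$. The converse is clear, and the claim about Adjoint Matching follows from (b).

\subsection{Part (d): critical points}

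The formulas in (a) vanish at $u^*$. For Class III, the choice $w=\delta$ shows that there is no
other critical point. For the remaining classes,
$G_M(u)[w]=\E^u\int_0^T\ip{w_t}{(u-\Phi_M(u))_t}\dd t$, and $\cW^1$ is dense in $L^2$ of any finite
Borel measure on $\R^d\times[0,T]$. A critical point therefore satisfies $u=\Phi_M(u)$. By
\eqref{eq:volterra}, $e_u(t)\le\kappa(M)\int_t^Te_u(s)\dd s$ almost everywhere. Gr\"onwall's lemma
gives $e_u=0$.\qed

\section{Proofs of the convergence theorems}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:conv}: convergence in function space}

Let $(\mathcal Iy)(t)=\kappa\int_t^Ty(s)\dd s$. This operator preserves order, and
$\mathcal I^j1=(\kappa(T-t))^j/j!$. By \eqref{eq:volterra}, the errors $e_n=e_{u^{(n)}}$ satisfy
\[
e_{n+1}\le(1-\eta_n+\eta_n\mathcal I)e_n+\eta_n\varepsilon .
\]
The function $y(t)=\varepsilon e^{\kappa(T-t)}$ solves $y=\mathcal Iy+\varepsilon$. By induction,
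\[
e_n\le\|e_0\|_\infty\prod_{i<n}(1-\eta_i+\eta_i\mathcal I)\,1+y .
\]
When the product is expanded, the coefficient of $\mathcal I^j$ is the probability that $\nu_n=j$.
So the product applied to $1$ equals $\Gamma_n(\kappa(T-t))\le\Gamma_n(\kappa T)$. This proves
\eqref{eq:rate}.

For \eqref{eq:klrate}, note that $a^0_t$ depends only on the path after time $t$. By
\eqref{eq:girsanov} and the Markov property of $\PP^*$, the conditional laws of that path given
$X_t$, under $\PP^*$ and under $\PP^u$, have relative entropy
$\frac12\E^*[\int_t^T|\delta_s|^2\dd s\mid X_t]$. Also $\Phi_{M^0}(u^*)=u^*$, by \eqref{eq:Phi}.
Pinsker's inequality gives
\[
|(\Phi_{M^0}(u)-u^*)(X_t,t)|^2\le\ell(t)^2\,\E^*\Big[\int_t^T|\delta_s|^2\dd s\Bigm|X_t\Big].
\]
Let $E_n(t)=\frac12\E^*\int_t^T|(u^{(n)}-u^*)_s|^2\dd s$, so that
$E_n(0)=\KL(\PP^*\|\PP^{u^{(n)}})$. By convexity of the square,
\[
E_{n+1}(t)\le(1-\eta_n)E_n(t)+\eta_n\int_t^T\ell(s)^2E_n(s)\dd s .
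\]
Since $E_0(t)\le E_0(0)$, the previous expansion applies with $\ell(s)^2\dd s$ in place of
$\kappa\dd s$. This proves \eqref{eq:klrate}.

Finally, for $z>0$ we have $\Lambda^j/j!\le z^je^{\Lambda/z}$ and
$\E z^{\nu_n}=\prod_{i<n}(1+\eta_i(z-1))\le e^{(z-1)\tau_n}$. Taking the infimum over $z$ gives the
bound on $\Gamma_n$.\qed

\subsection{Proof of Theorem~\ref{thm:sgd}: convergence of SGD}

Write $\ip{y}{z}_\lambda=\int_0^T\lambda(t)\ip{y_t}{z_t}\dd t$. We first show that, for every path
and every $y\in L^2([0,T];\R^d)$,
\begin{equation}\label{eq:coercive}
\ip{y}{y-\cK y}_\lambda\ge c\|y\|_\lambda^2,\qquad \|y-\cK y\|_\lambda\le A\|y\|_\lambda .
\end{equation}
We have
\[
\sqrt{\lambda(t)}\,|(\cK y)_t|
\le\kappa\int_t^T\sqrt{\lambda(t)/\lambda(s)}\;\sqrt{\lambda(s)}\,|y_s|\dd s .
\]
Since $\lambda$ is nondecreasing, $\|\cK y\|_\lambda\le\kappa T\|y\|_\lambda$, which gives the second
bound. In case (i) the kernel on the right is $\kappa e^{-2\kappa(s-t)}$, so Young's convolution
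inequality gives $\|\cK y\|_\lambda\le\frac12\|y\|_\lambda$. In case (ii),
$|\ip{y}{\cK y}_\lambda|\le\frac\kappa2(\int_0^T|y_t|\dd t)^2\le\frac{\kappa T}2\|y\|_\lambda^2$. This
proves \eqref{eq:coercive}. The rest of the proof uses only \eqref{eq:coercive} and
$\lambda(0)\le\lambda\le1$.

Condition on $\theta_n$. Let $\delta=u_{\theta_n}-u^*$, $r=u_{\theta^*}-u^*$ and
$\Delta_n=\E\|\delta\|_\lambda^2$, and let $\hat G$ be the integral in \eqref{eq:sgd}. By
\eqref{eq:identity}, the residual is $\delta-\cK\delta-\zeta$, where
$\zeta_t=\int_t^TK_t(s)\dd B_s$. This noise is centered given the path up to $t$, and
$\E|\zeta_t|^2\le d\kappa^2(T-t)$. Since $\Psi(\theta_n-\theta^*)=\delta-r$,
\[
\E\ip{\hat G}{\theta_n-\theta^*}=\E\ip{\delta-r}{\delta-\cK\delta}_\lambda
\ge c\Delta_n-A\varepsilon\sqrt{T\Delta_n}\ge\frac{3c}4\Delta_n-\frac{A^2T\varepsilon^2}{c}.
\]
By the Cauchy--Schwarz inequality,
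\[
\E|\hat G|^2\le T\,\E\|\delta-\cK\delta-\zeta\|_\lambda^2\le2TA^2\Delta_n+d\kappa^2T^3 .
\]
Expand $|\theta_{n+1}-\theta^*|^2$ and use $2\eta TA^2\le c/2$:
\[
\E|\theta_{n+1}-\theta^*|^2
\le|\theta_n-\theta^*|^2-c\eta\Delta_n+\eta^2d\kappa^2T^3+\frac{2\eta A^2T\varepsilon^2}{c}.
\]
By \eqref{eq:gap}, $\Delta_n\ge2\lambda(0)(\cJ(u_{\theta_n})-\cJ(u^*))$. Taking full expectations and
summing over $n<N$ gives \eqref{eq:sgdbound}.\qed

\section{Proofs for the examples}\label{app:examples}

In this section $M=M^0$, $\lambda\equiv1$ and $q(y)=\ip{y}{y-\cK y}_{L^2}$.

\begin{lemma}\label{lem:diverge}
Suppose that $K$ is deterministic and that $q(\psi)<0$ for some bounded $\psi:[0,T]\to\R^d$. Then
Adjoint Matching can diverge.
\end{lemma}

\begin{proof}
Rescale so that $|\psi|\le1$, and take $u_\theta=u^*+\theta\psi(t)$. By \eqref{eq:identity} and the
stochastic Fubini theorem, \eqref{eq:sgd} becomes $\theta_{n+1}=\varrho\theta_n+\eta U_n$ with
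$\varrho=1-\eta q(\psi)>1$. The $U_n$ are independent copies of
$\int_0^T\ip{(\cK^*\psi)_s}{\mathrm{d}B_s}$, where $\cK^*$ is the $L^2$ adjoint. They are
nondegenerate Gaussians, since $\ip{\cK^*\psi}{\psi}_{L^2}>\|\psi\|_{L^2}^2$. So
$\varrho^{-n}\theta_n$ converges almost surely to a nondegenerate Gaussian, which is almost surely
nonzero. By \eqref{eq:gap},
$\cJ(u_{\theta_n})-\cJ(u^*)=\frac12\theta_n^2\|\psi\|_{L^2}^2\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}: sharpness}

The solution of \eqref{eq:hjb} is $V=-kx^2/2-k(T-t)/2$. So $u^*=kx$, and $K\equiv k$ by
\eqref{eq:Kv}. By \eqref{eq:Phi}, the map $\Phi_{M^0}$ sends an error $\delta(t)$ that does not
depend on $x$ to $k\int_t^T\delta(s)\dd s$. Hence $u^{(n)}-u^*=\Gamma_n(k(T-t))$, whose supremum is
$\Gamma_n(kT)$. Finally $q(1)=T-kT^2/2$ is negative when $kT>2$, and Lemma~\ref{lem:diverge}
applies.\qed

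\subsection{Proof of Proposition~\ref{prop:gauss}: the Gaussian threshold}

Put $j(t)=\exp\int_t^T\beta$, $\mu(t)=\varsigma(t)j(t)$ and $v(t)=\int_t^T\mu^2$, so that $v(0)=v_0$.
The value function is quadratic. Its Hessian solves $\dot H=\varsigma^2H^2-2\beta H$ with $H(T)=Q$,
so $H=j^2Q(I+vQ)^{-1}$. Since $M^0_t(s)=(j(t)/j(s))I$, \eqref{eq:Kv} gives
\[
K_t(s)=-\mu(t)\mu(s)\,Q(I+v(s)Q)^{-1}.
\]
This kernel is deterministic and diagonal in an orthonormal eigenbasis of $Q$. It suffices to study
$q$ on scalar functions $\psi$, for each eigenvalue $\gamma$ of $Q$. If $\gamma=0$, then
$q(\psi)=\|\psi\|_{L^2}^2$.

Let $\gamma\ne0$, with sign $\iota$. Put $\rho=1+\gamma v>0$ and $\Xi(s)=\int_0^s\mu\psi$. By Fubini's
theorem,
\[
q(\psi)=\int_0^T\psi\Big(\psi+\frac{\gamma\mu}{\rho}\,\Xi\Big)\dd s .
\]
Change time to $z(s)=\int_0^s|\gamma|\mu^2/\rho$. Since $\dot\rho=-\gamma\mu^2$, the variable $z$
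ranges over $[0,L_\gamma]$ with $L_\gamma=|\log(1+\gamma v_0)|$. Write $\Xi=\sqrt\rho\;y(z)$. This is a
bijection between $\psi\in L^2[0,T]$ and $y\in H^1[0,L_\gamma]$ with $y(0)=0$. Differentiating,
\[
\psi=\frac{|\gamma|\mu}{\sqrt\rho}\Big(y'-\frac{\iota y}2\Big),\qquad
\psi+\frac{\gamma\mu}{\rho}\,\Xi=\frac{|\gamma|\mu}{\sqrt\rho}\Big(y'+\frac{\iota y}2\Big).
\]
Therefore
\[
q(\psi)=|\gamma|\int_0^{L_\gamma}\Big(y'^2-\frac{y^2}4\Big)\dd z,\qquad
\|\psi\|_{L^2}^2=|\gamma|\int_0^{L_\gamma}\Big(y'-\frac{\iota y}2\Big)^2\dd z .
\]
Note that $L=\max_\gamma L_\gamma$. Wirtinger's inequality gives $\|y/2\|\le(L/\pi)\|y'\|$. If $L<\pi$,
it follows that
\[
q(\psi)\ge|\gamma|\Big(1-\frac{L^2}{\pi^2}\Big)\|y'\|^2,\qquad
\|\psi\|_{L^2}^2\le|\gamma|\Big(1+\frac L\pi\Big)^2\|y'\|^2 .
\]
So \eqref{eq:coercive} holds with $c=(\pi-L)/(\pi+L)$, and the proof of Theorem~\ref{thm:sgd}
applies. If $L>\pi$, choose $\gamma$ with $L_\gamma=L$ and take $y(z)=\sin(\pi z/2L)$. Then $\psi$ is
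continuous and $q(\psi)=|\gamma|(\pi^2-L^2)/(8L)<0$, so Lemma~\ref{lem:diverge} applies.\qed

\subsection{Proof of Proposition~\ref{prop:spurious}: local minima in Class I}

Take $d=2$, $T=2$, $b=0$, $f=g=0$, $\sigma=I$ and $X_0=0$. Then $u^*=0$ and $\kappa(M^0)=0$. Let
$u_\theta=\theta\ev_1$ for $t<1$, and $u_\theta=\theta\cos(x_1)\ev_2$ for $t\ge1$. Case (ii) of
Theorem~\ref{thm:sgd} applies with $\theta^*=0$ and $\varepsilon=0$. For $t\ge1$ we have
$X^1_t=\theta+B^1_t$, so
\[
\cJ(u_\theta)=\frac{\theta^2}2\Big(1+\int_1^2\E\cos^2(\theta+B^1_t)\dd t\Big)
=\frac{\theta^2}2\Big(\frac32+c_0\cos2\theta\Big),\qquad c_0=\frac{e^{-2}-e^{-4}}4 .
\]
The derivative is $-c_0\theta^2\sin2\theta+O(|\theta|)$, which changes sign infinitely often. So
there are infinitely many local minima, and only $\theta=0$ is optimal.\qed

\end{document}
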